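# When Better AI Produces Less: Sharp Limits on the Capability Effect Under Worker Mobility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singh, Ghosh, and Dai (2026) show that when two firms with standardized wages compete for a mobile worker, a more capable AI raises the worker's engagement in the terminal period. We determine how far this effect goes, within their two-period model and under their single-crossing and revenue conditions. Whenever terminal engagement is interior, it rises so fast that output and profit strictly fall. For a worker of given skill, we find the exact worst case. An advance that would raise a single firm's margin by a small fraction $\theta$ can lower output under mobility by a fraction of about $\sqrt{2\theta}$, yet output and profit always stay above $1/e$ of their former levels. Power wages approach both bounds. Once first-period engagement responds, neither the direction of the effect nor the constant survives. We construct economies, each with a unique pure-strategy equilibrium, in which an arbitrarily small gain in future capability ends engagement in both periods. In others, with sufficiently unreliable AI, it removes almost all output. In still others, it harms the worker and both firms.

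**Key words:** Human–AI interaction, human capital, worker mobility, productivity paradox

## 1. Introduction

In a recent randomized trial, developers who learned a software library with an AI assistant scored 17% lower on a later test than developers who learned it unaided (Shen and Tamkin 2026). A job that keeps people involved in the work therefore offers them something of value. When salary bands limit competition on pay, employers can compete on that involvement.

Singh, Ghosh, and Dai (2026), hereafter SGD, model this competition. Engaging a worker who is weaker than the AI costs output, builds skill, and attracts applicants. One of their main findings is that, with mobile workers, greater AI capability raises engagement. The finding is reassuring, because it suggests that better machines and better workers can arrive together.

Their result gives a sign, and it concerns the last of two periods. We ask how far it can be strengthened. Does any of the capability gain reach output? Does the sign hold one period earlier? Does someone, at least, benefit? We keep their model and report three findings.

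First, none of the gain reaches output. Wherever their comparative static applies, engagement rises by more than enough to cancel the improvement, so output and profit strictly fall. At the parameters of their Figure 4, with failure probability one half, raising capability from 0.75 to 0.90 raises a single firm's output by 14% and lowers output under mobility by 5%. Reliability behaves differently, and we give the exact parameter range in which it is guaranteed to raise output at an interior equilibrium.

Second, the terminal-period loss has an exact limit. Under the single-crossing and revenue conditions, and at given worker skill, a 1% gain in capability can cost up to 12.6% of output. No advance in capability or reliability can cost a fraction $1-1/e$, and this constant cannot be improved. We derive the whole worst-case curve, both for each power wage and over all convex wage schedules.

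Third, these guarantees end with the terminal period. Competition dissipates the margin created by skill just as it dissipates the margin created by AI, and firms anticipate this. In economies with nearly linear wages, an arbitrarily small gain in future capability can move first-period engagement from full to zero, with no engagement later to make up for it. Such a gain can also remove nearly all the output that the human fallback supplies, or leave every party strictly worse off. A single firm gains output and profit from the same advances.

Section 2 discusses earlier work, and Section 3 sets out the model. Section 4 records the single-firm benchmark. Section 5 states our results, and Section 6 concludes. Proofs are in the appendix.

## 2. Related Literature

Our results draw on two lines of work. One asks when better AI lowers performance. The other asks what happens to rents when firms cannot compete on price.

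In the first line, Aouad et al. (2026) show that more AI assistance can lower an agent's productivity, by an arbitrarily large amount, through deskilling or through reduced effort when AI is unreliable. Caosun and Aral (2026) show that rational AI use can erode skill in the long run. Acemoglu et al. (2026) study how AI can degrade collective knowledge when individual learning has spillovers. Bastani and Cachon (2025) show that a principal may prefer a less reliable AI because vigilance is then cheaper to motivate. That better AI can do harm is thus known. In these models the harm comes from weaker human involvement or weaker incentives for it. Our terminal-period loss comes with *more* involvement and more skill, and it has a sharp constant bound. Our first-period losses do involve deskilling. They follow from an arbitrarily small advance that would benefit a single firm.

In the second line, Stigler (1968) and Douglas and Miller (1974) study how nonprice competition dissipates the rents created by fixed prices. Seade (1985), Anderson et al. (2001), and Weyl and Fabinger (2013) show that oligopolists can pass through more than all of a cost change, depending on demand curvature. Proposition 1 is an instance of this overshifting. Its new content is that the convexity and single-crossing assumptions of SGD force overshifting at every interior equilibrium. Because workers are paid in engagement, the overshifting also lowers physical output. Asking for the worst harm from an improvement follows the study of Braess's paradox (Roughgarden 2006).

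The closest work is SGD, which builds on the theory of general training (Becker 1962, Acemoglu and Pischke 1999). We take from it the model, the single-firm benchmark, and the terminal equilibrium in Lemma 1. SGD do not study how capability affects output, profit, or first-period engagement under mobility. Our results are consistent with their propositions and limit how those propositions can be extended.

## 3. Model

We restate the model of SGD in notation that makes the cost of skill explicit. We write $\Lambda$ for their revenue scale $\lambda R$.

### 3.1. Production and Skill Dynamics

In period $t\in\{1,2\}$, AI has capability $\alpha_t\in(0,1)$ and fails with probability $\pi_t\in(0,1)$. A worker of skill $s<\alpha_t$ who is engaged at level $h\in[0,1]$ generates output, measured in revenue, of

$$S_t(s,h)=\Lambda\big[s+(1-\pi_t)(1-\delta h)(\alpha_t-s)\big],\tag{1}$$

where $\delta\in(0,1)$. The market wage is $W(s)$, and the employer's margin is $M_t(s,h)=S_t(s,h)-W(s)$. The worker's next skill is

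$$g_t(s,h)=s+\big[h(a_t+c_t)-c_t\big](\alpha_t-s),\qquad a_t=\phi\pi_t(1-\pi_t),\quad c_t=\gamma(1-\pi_t).$$

Here $\phi>0$ governs learning and $\gamma>0$ governs erosion. Engagement converts margin into skill at a constant price:

$$M_t(s,0)-M_t(s,h)=k_t\big[g_t(s,h)-g_t(s,0)\big],\qquad k_t=\frac{\Lambda\delta}{\phi\pi_t+\gamma}.\tag{2}$$

A worker who starts at $s_1$ enters period 2 with skill in $I=[z_0,z_1]$, where $z_0=g_1(s_1,0)$ and $z_1=g_1(s_1,1)$.

### 3.2. Payoffs and Sorting

All parties discount at $\beta\in(0,1)$. The worker's *lifetime earnings* are $W(s_1)+\beta W(s_2)+\beta^2B(s_3)$, where $B$ values skill after the horizon. The *power wage* is the case $W(s)=B(s)=s^b$ with $b>1$.

In each period, two identical firms choose engagement simultaneously. The worker then joins a firm offering value $v$, against a rival offering $v^\circ$, with logit probability $1/(1+e^{(v^\circ-v)/\eta})$, where $\eta>0$. Firms maximize expected discounted margins. As in SGD, we consider pure strategies, and equilibrium means subgame-perfect equilibrium.

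### 3.3. Assumptions

**Assumption 1.** *The functions $W$ and $B$ are continuous on $[0,1]$ and $C^2$ on $(0,1]$, with positive first and second derivatives there. Moreover, $W(0)=0$, $\Lambda\alpha_2>W(\alpha_2)$, $\alpha_1\le\alpha_2$, $\pi_1\ge\pi_2$, $a_t<1$, and $g_2(z_0,0)>0$.*

These are the standing assumptions of SGD, in the form their proofs use. They imply $\Lambda s>W(s)$ for $0<s\le\alpha_2$, and hence

$$M_t(s,h)>(1-\delta)M_t(s,0)>0.\tag{3}$$

**Assumption 2 (single crossing).** *For all $s\in[z_0,\alpha_2)$ and $h\in[0,1]$,*

$$\chi(s,h)\triangleq\frac{B''(g_2(s,h))}{B'(g_2(s,h))}\cdot\frac{M_2(s,h)}{k_2}<1.$$

For the power wage, $\chi=(b-1)M_2/(k_2g_2)$, which falls in $h$. At $h=0$ it also falls in $s$, because $M_2(s,0)/s$ falls and $g_2(s,0)/s$ rises. Assumption 2 then reduces to $\chi(z_0,0)<1$.

**Assumption 3 (revenue).** $\Lambda\pi_2\ge W'(\alpha_2)$.

SGD impose this condition, for the power wage, to obtain their engagement reversal and their period-1 equilibrium.

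We call an economy *admissible* if it satisfies all three assumptions. For the terminal game alone, at a given skill $s$, we set $z_0=s$ and drop the conditions on period 1.

**Lemma 1 (SGD, Proposition 3).** *Let $G(s,h)=B'(g_2(s,h))M_2(s,h)$ and $m=2\eta k_2/\beta$. Under Assumptions 1 and 2, $G$ is strictly decreasing in $h$, and the terminal game has a unique equilibrium. Both firms choose $h^*=0$ if $G(s,0)\le m$, $h^*=1$ if $G(s,1)\ge m$, and the root of $G(s,h)=m$ otherwise.*

Under Assumption 3, both factors of $G$ are strictly increasing in $s$, and so is $G$. We write $S^*$, $M^*$, and $y^*$ for equilibrium output, margin, and final skill. Each firm's terminal profit is $M^*/2$.

## 4. The Single-Firm Benchmark

A single firm sets $h_2=0$ and chooses $h_1$ to maximize $M_1(s_1,h_1)+\beta M_2(g_1(s_1,h_1),0)$. As SGD observe, $\alpha_2$ enters this objective additively, so it does not affect engagement. Each unit of capability therefore adds $\Lambda(1-\pi_2)$ to period-2 output and profit. The output and profit losses from capability below are due entirely to mobility.

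## 5. Worker Mobility

### 5.1. Terminal Period: More Capability, Less Output

Define the *break-even skill*

$$Y=g_2(s,0)+M_2(s,0)/k_2.$$

By (2), a firm that delivers final skill $y$ keeps the margin $k_2(Y-y)$. An interior equilibrium therefore solves

$$B'(y^*)\,(Y-y^*)=2\eta/\beta.\tag{4}$$

Technology and current skill enter this equation only through $Y$.

**Proposition 1.** *Consider an admissible terminal game with $h^*\in(0,1)$, and let $\chi=\chi(s,h^*)$.*

*(i) Capability lowers output and profit, whether or not Assumption 3 holds:*

$$\frac{\partial S^*}{\partial\alpha_2}=\frac{\partial M^*}{\partial\alpha_2}=-\frac{\chi}{1-\chi}\,\Lambda(1-\pi_2)\Big(1-\frac{\delta\gamma}{\phi\pi_2+\gamma}\Big)<0.$$

*In particular, $\partial h^*/\partial\alpha_2>(1-\delta h^*)/[\delta(\alpha_2-s)]$.*

*(ii) Skill lowers profit: $\partial M^*/\partial s<0$.*

*(iii) Reliability raises output, $\partial S^*/\partial\pi_2<0$, if*

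$$\phi\big[1-2\pi_2+\gamma(1-\pi_2)^2\big]\ge\gamma(1-\delta).\tag{5}$$

*For every $(\phi,\gamma,\delta,\pi_2)$ that has $a_2<1$ and violates (5), some admissible power-wage game has an interior equilibrium with $\partial S^*/\partial\pi_2>0$.*

Part (i) strengthens Proposition 5(i) of SGD, which gives $\partial h^*/\partial\alpha_2>0$. A better AI raises the margin on each worker, so firms bid harder with engagement. If skill had constant marginal value, they would stop once the margin returned to its old level. Because $B$ is convex, the added skill makes workers more responsive to further engagement, and firms bid past that point.

**Example 1.** Take the parameters of Figure 4 in SGD: $b=1.2$, $s=0.3$, $\phi=0.5$, $\gamma=0.3$, $\delta=0.5$, $\Lambda=3$, $\beta=0.95$, and $\eta=0.21$. Let $\pi_2=0.5$. At $\alpha_2=0.75$, engagement is zero and output is $1.575$. At $\alpha_2=0.90$, engagement is $0.674$ and output is $1.497$. Both games are admissible. A single firm's output rises from $1.575$ to $1.800$.

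### 5.2. The Exact Worst Case

The derivative in Proposition 1(i) is unbounded as $\chi\to1$, so it does not limit the loss from a discrete advance. To state the limit, define

$$R_b(d)=\Big(1+\frac d{b-1}\Big)^{-(b-1)}\quad(1<b<\infty),\qquad R_\infty(d)=e^{-d}.$$

The function $H_b(d)=R_b(d)/(1-d)$ increases strictly from $1$ to $\infty$ on $[0,1)$. For $\theta>0$, let

$$d^*=\min\{\delta,\;H_b^{-1}(1+\theta)\}.$$

A tilde marks a quantity after the advance.

**Proposition 2.** *Fix the worker's skill $s$. Let technology advance to $\tilde\alpha_2\ge\alpha_2$ and $\tilde\pi_2\le\pi_2$, with both terminal games admissible. Suppose a single firm's margin would rise by at most a fraction $\theta$, that is, $\tilde M_2(s,0)\le(1+\theta)M_2(s,0)$. Let $b$ be the exponent under the power wage, and let $b=\infty$ for any other $W$ and $B$. Then*

$$\min\Big\{\frac{\tilde S^*}{S^*},\frac{\tilde M^*}{M^*}\Big\}>R_b(d^*)\ge e^{-\delta}>\frac1e.$$

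*Moreover, if $\tilde M^*<M^*$, then $\tilde y^*>y^*$.*

For a pure capability gain one may take $\theta=\tilde\alpha_2/\alpha_2-1$. Indeed, $M_2(s,0)=\Lambda(1-\pi_2)\alpha_2+[\Lambda\pi_2s-W(s)]$, and the bracket is positive by Assumption 3. The next result shows that pure capability gains already exhaust the bound.

**Proposition 3.** *Fix $b\in(1,\infty)$, $\theta>0$, and $\delta,\pi_2,\beta\in(0,1)$. Consider pairs of admissible power-wage terminal games with these parameters that differ only in capability, with $\alpha_2<\tilde\alpha_2\le(1+\theta)\alpha_2$. Over such pairs,*

$$\inf\frac{\tilde S^*}{S^*}=\inf\frac{\tilde M^*}{M^*}=R_b(d^*).$$

*As $b\to\infty$, these infima approach the bound for $b=\infty$. Hence the constants $e^{-\delta}$ and $1/e$ are best possible.*

**Table 1.** Worst-case loss of terminal output, $1-R_b(d^*)$.

| Wage schedule | $\theta=1\%$, $\delta=0.5$ | $\theta=10\%$, $\delta=0.5$ | Any $\theta$, $\delta=0.5$ | Any $\theta$ and $\delta$ |
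|---|---|---|---|---|
| $b=1.2$ | 5.2% | 13.5% | 22.2% | 30.1% |
| $b=2$ | 9.0% | 23.2% | 33.3% | 50.0% |
| Any admissible | 12.6% | 31.3% | 39.3% | 63.2% |

Since $\ln H_b(d)=d^2/[2(1-1/b)]+O(d^3)$, the worst-case loss is asymptotic to $\sqrt{2\theta(1-1/b)}$ as $\theta\to0$. The loss under mobility can thus be an arbitrarily large multiple of the gain without it. In the extremal games the worker is a novice whose earnings are negligible relative to output, so the lost output is almost entirely waste.

### 5.3. Period 1: The Loss of the Fallback

Proposition 1(ii) affects period 1. A firm builds skill partly to earn a higher margin later, and interior terminal engagement removes that return. An advance that starts terminal competition can therefore stop earlier investment.

To isolate this force, we use a family of power-wage economies with nearly linear wages. Fix $\beta$, $\phi$, $\gamma$, $\pi_1>\pi_2$, and $s_1<\alpha_1<\alpha<1$, with $a_t<1$. Fix also two numbers $\nu,\ell\ge0$. For small $k>0$, set

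$$b=1+\nu k+k^2,\qquad \Lambda=\frac{b+\ell k}{\pi_2},\qquad \delta=\frac{k(\phi\pi_2+\gamma)}{\Lambda}.\tag{6}$$

Define

$$r=\frac{\phi\pi_2+\gamma}{\phi\pi_1+\gamma},\qquad \bar m=\frac{(1-\pi_2)\alpha}{\pi_2},\qquad \mu=\frac{(1-\pi_1)\alpha_1+(\pi_1-\pi_2)s_1}{(1-\pi_2)\alpha}.$$

Then $k_2=k$ and $k_1=rk$. At $\alpha_2=\alpha$, the margins in periods 1 and 2 tend to $\mu\bar m$ and $\bar m$ as $k\to0$. If no terminal engagement is expected, the normalized return to building period-2 skill $z$ tends to

$$D(z)=\mu\big[1+\beta(1+c_2)\big]-r+\frac\beta2(\ell-\nu\ln z).$$

**Lemma 2.** *Suppose that $\nu\bar m<g_2(z_0,0)$ at $\alpha_2=\alpha$, that $D>0$ on $I$, and that one of the following holds:*

*(i) $\nu=0$, $\ \ell(z_1-z_0)<(a_2+c_2)(\alpha-z_1)$, and $D<\beta(\tfrac12-\mu)\ell$ on $I$;*

*(ii) $D<\beta(\mu-\tfrac12)(a_2+c_2)$ on $I$.*

*Then for all small $k$ there are $\eta$ and $\tilde\alpha>\alpha$, with $\tilde\alpha\to\alpha$ as $k\to0$, such that the economies with $\alpha_2=\alpha$ and $\alpha_2=\tilde\alpha$ are admissible and have unique equilibria. Both equilibria are symmetric. The engagement path $(h_1,h_2)$ is $(1,0)$ at $\alpha$. At $\tilde\alpha$ it is $(0,0)$ in case (i) and $(0,1)$ in case (ii). On each of these paths, $B'(s_3)M_2(s_2,h_2)=m$.*

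In case (i), terminal competition passes the margin from extra skill to the worker. The investing firm loses its half of that margin and recovers only the fraction $\mu$ through better recruiting. In case (ii), the worker expects to catch up later and values early engagement less. In both cases the period-1 action is strictly dominant given terminal play, so no equilibrium selection is involved.

We call a pair of admissible power-wage economies an *$\varepsilon$-advance* if they differ only in $\alpha_2$, with $0<\tilde\alpha_2-\alpha_2<\varepsilon$, and each has a unique equilibrium.

**Proposition 4.** *Fix $\beta$, $\phi$, and a technology path with $\alpha_1<\alpha_2$, $\pi_1>\pi_2$, $a_t<1$, and $a_1\alpha_1\le(\beta/2)\,a_2\alpha_2$. For every $\varepsilon>0$, some $\varepsilon$-advance with these parameters changes the engagement path from $(1,0)$ to $(0,0)$ and reduces lifetime earnings to less than a fraction $\varepsilon$ of their former level.*

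The condition on the path can be met at any terminal reliability. With $\beta$ near one and reliability nearly constant, it asks that capability slightly more than double between periods. Thus the capability effect extends neither to period 1 nor to total engagement over the two periods.

We next ask how much output can be lost. A functioning AI always supplies a floor, and essentially nothing more can be guaranteed.

**Proposition 5.** *(i) After any gain in $\alpha_2$, and for any engagement paths, period-2 output exceeds $(1-\delta)(1-\pi_2)$ times its former level.*

*(ii) Fix $\beta,\pi_2\in(0,1)$ and $\varepsilon>0$. For all sufficiently small $\delta$, some $\varepsilon$-advance has equilibrium outputs satisfying*

$$\frac{\tilde S_2}{S_2}<\frac{1-\pi_2}{1-\beta\pi_2/2}+\varepsilon,\qquad \frac{\tilde S_1+\beta\tilde S_2}{S_1+\beta S_2}<\frac{3(1-\pi_2)}{\beta}+\varepsilon.$$

As $\delta\to0$, the two bounds on period-2 output agree within a factor of two for every $\beta$, and they coincide as $\beta\to0$. Letting $\pi_2\to1$ shows that, for every $\beta$, no positive constant can play the role of $1/e$ for total output.

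### 5.4. An Advance That Harms Everyone

By the last statement of Proposition 2, a terminal-period advance that harms the firms must benefit the worker. This guarantee also fails with two periods.

**Proposition 6.** *For every $\beta\in(0,1)$ and $\varepsilon>0$, some $\varepsilon$-advance with $\pi_2<\pi_1<\varepsilon$ strictly lowers the worker's expected payoff and the expected discounted profit of each firm.*

The advance postpones engagement by one period. The worker ends with more skill, but loses more in period-2 wages than that skill is worth. The firms save the cost of early engagement and then build skill when it is more expensive, since $k_2>k_1$. Overshifting takes from them more than they saved.

## 6. Concluding Remarks

When firms compete for workers through engagement, a rise in engagement after an AI upgrade need not be good news. At an interior terminal equilibrium, it means that more than the whole gain has been competed away. That loss is bounded, and Propositions 2 and 3 give the bound exactly. The loss from anticipating such competition has no constant bound.

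The results differ in scope. Propositions 1 and 2 hold throughout the admissible class, and Example 1 uses the parameters of SGD. The extremal economies are tuned limiting cases. Those of Proposition 5 require fast learning, and the losses in Proposition 6 are small. They show what the assumptions cannot exclude and are not estimates of typical losses.

Two questions remain open. We have not determined the exact two-period worst case for fixed $\beta$ and $\delta$. We have also kept wages standardized, and it would be useful to know how much pay flexibility suffices for better AI to raise output.

## Appendix: Proofs

In the first three proofs we drop the period subscript and write $M^0=M(s,0)$.

### Proof of Proposition 1

Let $x=\alpha-s$, $\psi=\phi\pi+\gamma$, and $u=M^*/k$. By (4), $B'(Y-u)u=2\eta/\beta$. The derivative of the left side in $u$ is $B'(y^*)(1-\chi)>0$. The implicit function theorem gives

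$$\frac{du}{dY}=-\frac{\chi}{1-\chi},\qquad \frac{dy^*}{dY}=\frac1{1-\chi}.\tag{A1}$$

Differentiating $Y=s-\gamma(1-\pi)x+\psi M^0/(\Lambda\delta)$ gives

$$\begin{aligned}
kY_\alpha&=\Lambda(1-\pi)(1-\delta\gamma/\psi),\\
kY_s&=k(1+c)+\Lambda\pi-W'(s),\\
\psi kY_\pi&=\phi\big[\Lambda s-W(s)\big]+\Lambda x\big[\phi(1-2\pi)-\gamma(1-\delta)\big].
\end{aligned}$$

**Parts (i) and (ii).** The price $k$ depends on neither $\alpha$ nor $s$, and $S^*=ku+W(s)$. The formula in (i) follows from (A1), and it is negative because $\delta\gamma<\psi$. Differentiating (1) gives

$$\frac{\partial S^*}{\partial\alpha}=\Lambda(1-\pi)\Big[1-\delta h^*-\delta x\,\frac{\partial h^*}{\partial\alpha}\Big],$$

which yields the bound on engagement. Assumption 3 gives $Y_s>0$, which proves (ii).

**Part (iii).** Since $\partial k/\partial\pi=-k\phi/\psi$,

$$\frac{\partial S^*}{\partial\pi}=-\frac{\phi M^*}{\psi}-\frac{\chi}{1-\chi}\,kY_\pi.\tag{A2}$$

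Assumption 3 gives $W(s)<\Lambda\pi s$, and $g(s,0)>0$ gives $s>\gamma(1-\pi)x$. Hence

$$\Lambda s-W(s)>\Lambda\gamma(1-\pi)^2x.\tag{A3}$$

Under (5), this implies $Y_\pi>0$, so (A2) is negative.

Now suppose (5) fails. Fix $\alpha$ and $\xi\in(0,1)$, and take the power wage with $\Lambda=b/\pi$. Let $\underline s=c\alpha/(1+c)$ be the zero of $g(\cdot,0)$. For fixed $b$, $\chi(s,0)\to\infty$ as $s\downarrow\underline s$. For fixed $s>\underline s$, $\chi(s,0)\to0$ as $b\downarrow1$. Thus for $b$ near one there is a skill $s_b$ with $\chi(s_b,0)=\xi$, and $s_b\to\underline s$. The game at $s_b$ is admissible.

As $b\downarrow1$, the two sides of (A3) at $s_b$ have the same limit. Therefore $kY_\pi$ has a negative limit, while $M^0$ has a finite limit. Neither limit depends on $\xi$. For $\xi$ close to one, and then $b$ close to one, the right side of (A2) is positive when evaluated at $h=0$. By continuity it is positive at some small $h>0$. Choose $\eta$ so that $m=G(s_b,h)$. Lemma 1 makes this $h$ the equilibrium. *Q.E.D.*

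### Proof of Proposition 2

The advance implies $\tilde k\ge k$, $\tilde g(s,0)\le g(s,0)$, and $\tilde M(s,h)\ge M(s,h)$ for every $h$. Let $\rho=\tilde M^*/M^*$. The wage is unchanged, so $\tilde S^*/S^*\ge\min\{1,\rho\}$. Since $R_b(d^*)<1$, it suffices to treat $\rho<1$.

*Step 1: Final skill rises.* We have $\tilde h^*>0$, since otherwise $\tilde M^*=\tilde M^0\ge M^*$. We also have $h^*<1$, since otherwise $M^*=M(s,1)\le\tilde M(s,1)\le\tilde M^*$. Lemma 1 then gives

$$B'(y^*)M^*\le m\le\tilde m\le B'(\tilde y^*)\tilde M^*.$$

Hence $\rho\ge B'(y^*)/B'(\tilde y^*)$. As $\rho<1$, it follows that $\tilde y^*>y^*$. Put

$$d=\tilde k(\tilde y^*-y^*)/\tilde M^0>0.$$

*Step 2: $\rho>R_b(d)$.* Note that $\tilde g(s,0)\le y^*<\tilde y^*<\tilde\alpha$.

For the power wage, single crossing gives $y^*\ge\tilde g(s,0)>(b-1)\tilde M^0/\tilde k$. Thus $\tilde y^*/y^*<1+d/(b-1)$, and $\rho\ge(y^*/\tilde y^*)^{b-1}>R_b(d)$.

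For general $W$ and $B$, every $v\in[y^*,\tilde y^*]$ equals $\tilde g(z,0)$ for some $z\in[s,\tilde\alpha)$. Assumption 3 gives $\tilde M(z,0)\ge\tilde M^0$. Single crossing at $(z,0)$ therefore gives

$$\frac{B''(v)}{B'(v)}<\frac{\tilde k}{\tilde M(z,0)}\le\frac{\tilde k}{\tilde M^0}.$$

Integrating over $[y^*,\tilde y^*]$ yields $B'(\tilde y^*)/B'(y^*)<e^d$, so $\rho>R_\infty(d)$.

*Step 3: $d<d^*$.* By (2), $\tilde k\ge k$, and $\tilde g(s,0)\le g(s,0)$,

$$d\,\tilde M^0=\tilde k(\tilde y^*-y^*)\le(\tilde M^0-\tilde M^*)-(M^0-M^*).\tag{A4}$$

Dropping the last term and using (3) gives $d<\delta$. The right side of (A4) also equals $\tilde M^0-M^0+(1-\rho)M^*$, which is at most $\tilde M^0-\rho M^0$. Hence $d\le1-\rho/(1+\theta)$. With Step 2, this gives

$$(1+\theta)(1-d)\ge\rho>R_b(d),$$

that is, $H_b(d)<1+\theta$. Thus $d<d^*$ and $\rho>R_b(d^*)$. Finally, $1+v\le e^v$ gives $R_b(d^*)\ge e^{-d^*}\ge e^{-\delta}$. *Q.E.D.*

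### Proof of Proposition 3

Proposition 2 gives the lower bound. For the construction, choose $d\in(0,d^*)$ and $\omega\in(H_b(d),1+\theta)$. Then choose $\xi\in(0,1)$ so close to one that $R_b(\xi d)<\omega(1-d)$. Fix $\tilde\alpha\in(0,1)$ and set

$$\alpha=\frac{\tilde\alpha}{\omega},\qquad\Lambda=\frac b\pi,\qquad\gamma=s^2,\qquad\phi=\frac{\xi\delta s}{(b-1)\pi(1-\pi)\tilde\alpha}.$$

Let $s\downarrow0$. For either capability $A\in\{\alpha,\tilde\alpha\}$, both $S(s,h)$ and $M(s,h)$ tend to $\Lambda(1-\pi)A(1-\delta h)$. Moreover,

$$\frac{g(s,h)}s\to1+\frac{\xi\delta h}{b-1}\cdot\frac A{\tilde\alpha},\qquad ks\to\frac{(b-1)\Lambda(1-\pi)\tilde\alpha}{\xi}.$$

It follows that $\chi(s,0)\to\xi A/\tilde\alpha<1$. Also $a\to0$, $g(s,0)>0$ for small $s$, and $\Lambda\pi=b>W'(A)$. Both games are therefore admissible for small $s$.

Choose $\eta$ so that $m=\tilde G(s,d/\delta)$. By Lemma 1, $\tilde h^*=d/\delta$. Since

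$$\frac{m}{G(s,0)}\to\frac{\omega(1-d)}{R_b(\xi d)}>1,$$

we have $h^*=0$ for small $s$. The output and margin ratios both tend to $\omega(1-d)$. Letting $\omega\downarrow H_b(d)$ and then $d\uparrow d^*$ gives $R_b(d^*)$.

For the last statement, take any $d<\min\{\delta,H_\infty^{-1}(1+\theta)\}$. For large $b$ we have $H_b(d)<1+\theta$, so the infimum is at most $R_b(d)$, which tends to $e^{-d}$. It is at least the bound for $b=\infty$, because the general argument in Step 2 also covers power wages. Letting $\theta\to\infty$ gives $e^{-\delta}$, and letting $\delta\to1$ gives $1/e$. *Q.E.D.*

### Proof of Lemma 2

*Step 1: Limits and admissibility.* Let $k\to0$ and $\alpha_2\to\alpha$. Since $g_2(z_0,0)>0$ at $\alpha$, all reachable skills stay bounded away from zero. By (6), uniformly over $z\in I$ and all engagement levels,

$$W',B'\to1,\qquad M_2\to\bar m,\qquad M_1\to\mu\bar m,$$

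and

$$Y'(z)=1+c_2+\frac{\Lambda\pi_2-bz^{b-1}}k\to1+c_2+\ell-\nu\ln z.\tag{A5}$$

Also $\chi(z_0,0)\to\nu\bar m/g_2(z_0,0)<1$, and $\Lambda\pi_2\ge b>W'(\alpha_2)$. The economy is therefore admissible for small $k$.

*Step 2: Terminal play before the advance.* Write $G(z,h;\alpha_2)$ to show capability. Choose $\eta$ so that $m=G(z_1,0;\alpha)$. Then $m\to\bar m$. Since $G$ increases in skill, terminal engagement at $\alpha$ is zero throughout $I$, and $dy^*/dz=1+c_2$.

*Step 3: Terminal play after the advance.* Let $j=0$ in case (i) and $j=1$ in case (ii). We have $G(z_0,j;\alpha)\le G(z_0,0;\alpha)<m$. For each small fixed $\epsilon>0$,

$$G(z_0,j;\alpha+\epsilon)\to(1-\pi_2)(\alpha+\epsilon)/\pi_2>\bar m.$$

Thus for small $k$ there is a least $\tilde\alpha>\alpha$ with $G(z_0,j;\tilde\alpha)=m$, and $\tilde\alpha\to\alpha$.

In case (ii), $G(z,1;\tilde\alpha)\ge m$ on $I$. Terminal engagement is full throughout $I$, and $dy^*/dz=1-a_2$.

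In case (i), $\nu=0$ gives $B'=1+O(k^2)$. Using (2),

$$G(z_1,1;\tilde\alpha)-G(z_0,0;\tilde\alpha)=k\big[\ell(z_1-z_0)-(a_2+c_2)(\tilde\alpha-z_1)\big]+O(k^2),$$

which is negative for small $k$. Hence $G(z,1;\tilde\alpha)<m\le G(z,0;\tilde\alpha)$ on $I$, with equality at $z_0$. Equation (4) therefore holds throughout $I$, and terminal engagement at $z_0$ is zero. Here $\chi\to0$ uniformly. By (A1) and (A5), $y^*$ is $C^1$ on $I$ and $dy^*/dz\to1+c_2+\ell$ uniformly.

*Step 4: Period 1.* Identify a firm's action with the skill $z\in I$ that it delivers, and let $z^\circ$ be the rival's action. Write $M_1(z)$ for the current margin, which has slope $-rk$ by (2). The worker's continuation value, up to a constant, and each firm's discounted continuation profit are

$$V(z)=W(z)+\beta B(y^*(z)),\qquad P(z)=\tfrac12\beta k\,[Y(z)-y^*(z)].$$

The firm's payoff is

$$\Phi=\sigma\big[M_1(z)+P(z)\big]+(1-\sigma)P(z^\circ),\qquad\sigma=\frac1{1+e^{\beta[V(z^\circ)-V(z)]/\eta}}.$$

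Since $\beta/\eta=2k/m$,

$$\frac1{\sigma k}\frac{\partial\Phi}{\partial z}=\frac{2(1-\sigma)}{m}V'(z)\big[M_1(z)+P(z)-P(z^\circ)\big]-r+\frac\beta2\Big(Y'(z)-\frac{dy^*}{dz}\Big).$$

In each regime of Steps 2 and 3, $dy^*/dz$ is uniformly bounded. Hence, uniformly on $I^2$, we have $\sigma\to\frac12$, $P(z)-P(z^\circ)\to0$, and $V'(z)=1+\beta\,dy^*/dz+o(1)$. Substituting these limits and (A5) gives

$$\frac1{\sigma k}\frac{\partial\Phi}{\partial z}=D(z)+\beta\Big(\mu-\frac12\Big)\Big(\frac{dy^*}{dz}-1-c_2\Big)+o(1).$$

Before the advance, the limit is $D(z)>0$. After it, the limit is $D(z)-\beta(\frac12-\mu)\ell<0$ in case (i) and $D(z)-\beta(\mu-\frac12)(a_2+c_2)<0$ in case (ii). Because $I$ is compact, these signs hold on all of $I^2$ for small $k$.

Thus $h_1=1$ is strictly dominant before the advance, and $h_1=0$ is strictly dominant after it. Terminal play is unique by Lemma 1, so each economy has a unique equilibrium with the stated path. The identity $B'(s_3)M_2(s_2,h_2)=m$ holds by the choice of $m$ and $\tilde\alpha$. *Q.E.D.*

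### Proof of Proposition 4

Take $\alpha=\alpha_2$ and $\nu=0$, and let $p=a_1\alpha_1/(a_2\alpha)\le\beta/2$. We first evaluate the inequalities of Lemma 2(i) at the boundary point $\gamma=s_1=0$. There, $r=\pi_2/\pi_1<1$, $\mu=rp<\frac12$, $z_0=0$, $z_1=pa_2\alpha$, and

$$D=\frac\beta2(\ell-\ell_0),\qquad\ell_0=\frac{2r}{\beta}\big[1-(1+\beta)p\big]>0.$$

Since $2rp/\beta<1$, we have $\ell_0p<1-(1+\beta)p<1-a_2p$. Fix $\ell$ slightly above $\ell_0$. Then $0<D<\beta(\frac12-\mu)\ell$ and $\ell p<1-a_2p$. The last inequality is $\ell z_1<a_2(\alpha-z_1)$.

These strict inequalities persist for small positive $s_1$ and $\gamma$. Choose $s_1$ small, and then $\gamma$ small enough that $g_2(z_0,0)>0$. Lemma 2(i) gives the paths $(1,0)$ and $(0,0)$.

After the advance, skill never exceeds $s_1$, so lifetime earnings are at most $3s_1$. Before it, they are at least $\beta z_1^b$, which tends to $\beta z_1\ge\beta a_1\alpha_1$ as $k\to0$. The ratio is below $\varepsilon$ once $s_1$ and $k$ are small. *Q.E.D.*

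### Proof of Proposition 5

**Part (i).** By (1), $S_2<\Lambda\alpha_2$ and $\tilde S_2>\Lambda(1-\delta)(1-\pi_2)\tilde\alpha_2$.

**Part (ii).** Take $\nu=\ell=0$ and any $\alpha\in(0,1)$. Since $(1+\beta)(1-\beta/2)>1$, we can choose $\mu_0$ with

$$\frac1{1+\beta}<\mu_0<1-\frac\beta2.$$

Set $\alpha_1=\mu_0\alpha$. Consider the boundary point $\gamma=s_1=0$, $\pi_1=\pi_2$, $a_1=a_2=1$. There, $r=1$, $\mu=\mu_0$, $z_0=0$, and $z_1=\mu_0\alpha$. Moreover,

$$D=\mu_0(1+\beta)-1>0,\qquad D-\beta(\mu_0-\tfrac12)=\mu_0+\tfrac\beta2-1<0.$$

Now take $\pi_1$ slightly above $\pi_2$, and choose $\phi$ so that both $a_t$ are slightly below one. Take $s_1>0$ small, and then $\gamma>0$ small enough that $g_2(z_0,0)>0$. The strict inequalities persist, so Lemma 2(ii) applies for all small $k$. By (6), this covers all sufficiently small $\delta$.

Let $k\to0$, and then let the perturbation vanish. In units of $\Lambda\alpha$, the outputs have the limits

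$$S_1,\tilde S_1\to(1-\pi_2)\mu_0,\qquad S_2\to1-\pi_2+\pi_2\mu_0,\qquad\tilde S_2\to1-\pi_2.$$

Taking $\mu_0$ close to $1-\beta/2$ gives the first inequality. In the second, the limiting numerator is $(1-\pi_2)(\mu_0+\beta)<\frac32(1-\pi_2)$, and the limiting denominator exceeds $\beta\mu_0>\beta/2$. *Q.E.D.*

### Proof of Proposition 6

*Step 1: Parameters.* Choose $\mu_0\in(\frac12,\frac1{1+\beta})$ and $r\in(\mu_0(1+\beta),1)$. Set $\phi=(1-r)/(2r-1)$, so that $(\phi+1)/(2\phi+1)=r$. Fix $\alpha\in(0,1)$ and $\alpha_1=\mu_0\alpha$. Consider

$$\zeta=\frac{\alpha_1-s_1}{r(\alpha-s_1)-(\alpha_1-s_1)}.$$

Its denominator equals $(r-\mu_0)\alpha+(1-r)s_1>0$. As $s_1$ falls from $\alpha_1$ to $0$, $\zeta$ moves continuously from $0$ to $\mu_0/(r-\mu_0)>1$. Choose $s_1\in(0,\alpha_1)$ so that $\beta<\zeta<\beta/r$, and choose $\xi\in(r\zeta/\beta,1)$. For small $\tau>0$, set

$$\pi_2=\gamma=\tau,\qquad\pi_1=2\tau,\qquad\nu=\xi s_1/\bar m.$$

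The ratio $k_1/k_2$ is then exactly the chosen $r$.

*Step 2: Lemma 2(ii) applies.* As $\tau\to0$, we have $\mu\to\mu_0$ and $\nu=O(\tau)$, and every reachable skill is $s_1+O(\tau)$. Thus $\nu\bar m=\xi s_1<g_2(z_0,0)$ for small $\tau$.

The quantity $w=\beta(\mu-\frac12)(a_2+c_2)$ is positive and of exact order $\tau$. The variation of $D$ over $I$ is $\frac12\beta\nu\ln(z_1/z_0)=O(\tau^2)$. At $\ell=0$, $D\to\mu_0(1+\beta)-r<0$, so some $\ell>0$ gives $D(z_1)=w/2$. With this $\ell$ and small $\tau$, we have $0<D<w$ on $I$. The advance therefore changes the path from $(1,0)$ to $(0,1)$.

*Step 3: Payoffs.* Hold $\tau$ fixed and let $k\to0$. Final skills before and after the advance tend to $y=g_2(z_1,0)$ and $\tilde y=g_2(z_0,1)$, both evaluated at $\alpha$. Both equilibria are symmetric with the same $\eta$, so the worker's expected taste shocks are unchanged. The change in the worker's payoff tends to

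$$\Delta_W=\beta\big[\beta(\tilde y-y)-(z_1-z_0)\big].$$

Each firm earns half of $M_1+\beta M_2$. The period-1 margin rises by $rk(z_1-z_0)$. By the last statement of Lemma 2, the period-2 margin is multiplied by $(s_3/\tilde s_3)^{b-1}$. Since $(b-1)/k\to\nu$ and $\nu\bar m=\xi s_1$, the change in $M_1+\beta M_2$, divided by $k$, tends to

$$\Delta_F=r(z_1-z_0)-\beta\xi s_1\ln(\tilde y/y).$$

Finally, as $\tau\to0$,

$$\begin{aligned}
z_1-z_0&=\tau(2\phi+1)(\alpha_1-s_1)+O(\tau^2),\\
\tilde y-y&=\tau(2\phi+1)\big[r(\alpha-s_1)-(\alpha_1-s_1)\big]+O(\tau^2).
\end{aligned}$$

Hence $\tilde y>y$ for small $\tau$, and

$$\frac{\Delta_W}{\tilde y-y}\to\beta(\beta-\zeta)<0,\qquad\frac{\Delta_F}{\tilde y-y}\to r\zeta-\beta\xi<0.$$

Fix $\tau<\varepsilon/2$ small enough that Step 2 holds and both $\Delta_W$ and $\Delta_F$ are negative. Every sufficiently small $k$ then gives the required $\varepsilon$-advance. *Q.E.D.*
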